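# The Regret–Communication Trade-off of Distributed Contextual Bandits with General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of $N$ collaborating contextual bandit learners over $T$ rounds depends on the number of bits they exchange. Previous guarantees concern particular reward models, mainly linear and kernel ones. Our result covers every reward class that is closed under shrinking, and every known distribution of candidate sets. Above a minimum budget per client, the minimax regret equals one explicit quantity, up to an additive $\sqrt{NT}$ and factors polynomial in $\log(NT)$, the metric entropy of the class and the description length of an arm. The quantity is an information ratio in which the covariance kernel of a prior is thresholded in three ways. The thresholds correspond to sending embedded statistics, raw observations and locally fitted models. Hence no interactive protocol improves on a combination of these three by more than the stated factors.

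## 1 Introduction

In a distributed contextual bandit problem, $N$ clients face the same unknown reward function for $T$ rounds. For a parametric model, pooling their observations lowers the total regret from order $N\sqrt T$ to order $\sqrt{NT}$, but takes communication linear in $T$. Wang et al. (2020) showed that far less is needed for linear rewards. Li et al. (2022) reached non-linear rewards in a reproducing kernel Hilbert space (RKHS). Their clients exchange statistics in a shared Nyström embedding, at a cost of $O(N^2\gamma_{NT}^3)$ scalars, where $\gamma_{NT}$ is the maximum information gain.

These results leave the general question open. For which reward models is collaboration cheap, and what is the best regret on a given budget? The number of parameters does not decide this. Section 5 gives two classes, each consisting of the multiples of $2^d$ orthogonal functions, for which near-centralized regret takes polylogarithmically many bits per client in one case and about $T$ bits per client in the other.

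We answer the question with a single quantity $\mathfrak R(C)$, defined in Eq. (2) from the reward class, the distribution of candidate sets and the budget $C$. For $C\ge N$, every protocol with $C$ bits has regret at least $\Omega(\mathfrak R(C)/\log^4(NT))-\sqrt{NT}$. Conversely, we give an algorithm with regret $\mathfrak R(C)+\sqrt{NT}$ and communication $C$, both up to factors polynomial in the metric entropy, the description length of an arm and $\log(NT)$. Candidate sets may have any size. When the entropy and the description length are polylogarithmic, this determines the dependence of the minimax regret on $N$, $T$ and $C$.

The result has limits. The upper bound assumes i.i.d. candidate sets from a known distribution, whereas Li et al. allow arbitrary ones, so only the lower bound carries over to their setting. The two bounds are polynomially apart when the entropy grows polynomially in $NT$, as for Matérn kernels. The algorithm is not computationally efficient.

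## 2 Related Works

Communication-efficient linear bandits were developed by Wang et al. (2020), He et al. (2022) and Fan et al. (2023), among others. The closest work is that of Amani et al. (2023), who also assume i.i.d. candidate sets from a known distribution. For $d$-dimensional linear rewards they show that the communication needed for optimal regret is $\tilde\Theta(dN)$. Their dependence on $d$ is sharper than what our general theorem gives. Salgia and Zhao (2023) count bits for linear bandits with a fixed arm set. For kernels, Pavlovic et al. (2024) attain the optimal regret order on a fixed domain. Dai et al. (2023) analyze neural networks through the tangent kernel. To our knowledge, no earlier work characterizes the trade-off class by class.

Our complexity measure descends from the information ratio of Russo and Van Roy (2016) and the decision-estimation coefficient of Foster et al. (2021). The bounds based on the latter are also separated by a factor depending on the size of the class. Stopping a run under a reference model outside the class is an idea from Foster et al. (2023). Chen and Rakhlin (2025) extend that framework to local privacy and statistical queries. Those constraints act on each observation, whereas a bit budget lets a client compress its whole adaptively collected history.

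Lower bounds for distributed estimation go back to Duchi et al. (2014), Shamir (2014) and Braverman et al. (2016). Dagan and Shamir (2018) prove that finding one correlation of size $\epsilon$ among $M$ parities takes $\tilde\Omega(M/(T\epsilon^2))$ bits, when $T\ge M^6$ and $\epsilon$ is small. One regime of Corollary 9 is the bandit analogue. From this literature we take the product structure of transcripts and the sub-Gaussian bound on conditional means (Barnes et al., 2020). We need them for arbitrary priors, and for samples chosen in response to rewards and messages. Our algorithm uses halving (Littlestone, 1988) and median-of-means tournaments (Lugosi and Mendelson, 2020).

## 3 Preliminaries

### 3.1 Distributed Contextual Bandit Problem

There are $N$ clients and a server. The clients act in round-robin order for $T$ rounds, giving $n=NT\ge2$ time steps. At step $t$, the active client privately sees a candidate set $\mathcal A_t$. It is drawn independently from a known distribution $\mathcal D$ on the nonempty subsets of a finite arm set $\mathcal X$. The client picks $x_t\in\mathcal A_t$ and privately observes $y_t\in\{-1,1\}$ with conditional mean $f_\star(x_t)$. Rewards in $[-1,1]$ reduce to this case by unbiased random rounding.

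**Reward class.** The function $f_\star$ lies in a known class $\mathcal F\subseteq[-\frac12,\frac12]^{\mathcal X}$. We assume that $\mathcal F$ is *star-shaped*: $\alpha f\in\mathcal F$ whenever $f\in\mathcal F$ and $0\le\alpha\le1$. Let $\mathcal F_0\subseteq\mathcal F$ be a smallest $n^{-2}$-net in the supremum norm, and put

$$\ell=\lceil\log_2n\rceil+2,\qquad L=\ell+\ln|\mathcal F_0|,\qquad b=\lceil\log_2|\mathcal X|\rceil .$$

**Regret and communication cost.** After each time step, the directed links between the server and the clients take turns in a fixed cyclic order. At its turn, a link carries one bit or stays silent. The exchange ends when all links have been silent in succession. Shared randomness is free. A protocol has budget $C$ if it sends at most $C$ bits in every execution. Taking the infimum over such protocols, define

$$R^*(C)=\inf\ \sup_{f_\star\in\mathcal F}\ \mathbb E\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}f_\star(x)-f_\star(x_t)\Big).$$

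**Notation.** A *policy* $\pi$ maps each candidate set to one of its arms. Let $\rho_\pi$ be the law of $\pi(\mathcal A)$ for $\mathcal A\sim\mathcal D$, and let $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ refer to $L_2(\rho_\pi)$. For any function $f$, put

$$\mathrm{opt}(f)=\mathbb E\max_{x\in\mathcal A}f(x),\qquad \mathrm{reg}_f(\pi)=\mathrm{opt}(f)-\langle f,1\rangle_\pi .$$

For a self-adjoint operator $A$, we obtain $(A-\theta)_+$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda-\theta,0\}$. All hidden constants are absolute.

### 3.2 Three Ways to Share Information

A *prior* $\mu$ is a finitely supported distribution on $\mathcal F$. It has mean $\bar f$ and covariance kernel $k_\mu(x,x')=\mathrm{Cov}_\mu(f(x),f(x'))$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k_\mu$ as an integral operator on $L_2(\rho_\pi)$.

A client that follows $\pi$ has three natural options.

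- It can send an *embedded statistic*, its data projected on the $j$-th eigenfunction. This has signal-to-noise ratio $T\lambda_j$.
- It can send a *raw observation* at $x$. This has signal-to-noise ratio $k_\mu(x,x)$.
- It can fit a *local model*. This distinguishes $f$ from $\bar f$ only if $T\|f-\bar f\|_\pi^2\gtrsim1$.

For $C$ transmitted numbers to add up to a detectable signal, their average ratio must exceed $1/C$. This suggests the definition

$$J_{T,C}(\mu,\pi)=\max\Big\{\sum_j\big(\lambda_j-\tfrac1{TC}\big)_+,\ \ \mathbb E_{x\sim\rho_\pi}\big(k_\mu(x,x)-\tfrac1C\big)_+,\ \ \mathbb E_{f\sim\mu}\big(\|f-\bar f\|_\pi^2-\tfrac1T\big)_+\Big\}.\tag{1}$$

The *communication-limited information ratio* is

$$\boxed{\ \mathfrak R(C)=\sup_\mu\ \min_\pi\ \frac{\mathbb E_{f\sim\mu}\,\mathrm{reg}_f(\pi)}{1/n+J_{T,C}(\mu,\pi)}\ }\tag{2}$$

**Lemma 1 (Scaling).**

(i) $\mathfrak R(C/\kappa)\le\sqrt\kappa\,\mathfrak R(C)$ for all $\kappa\ge1$.

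(ii) If $0<u\le n$ and $\tau\ge u/N$, then every prior $\mu$ has a policy $\pi$ with

$$\mathbb E_\mu\mathrm{reg}_f(\pi)\le\frac{\mathfrak R(C)}{\sqrt{nu}}\big(1+uJ_{\tau,C}(\mu,\pi)\big).$$

## 4 Distributed Halving

### 4.1 Algorithm

The algorithm takes a parameter $C\ge N$. All parties maintain a common set $V\subseteq\mathcal F_0$ of plausible reward functions and a baseline distribution $p_0$ over policies.

**Scales.** The algorithm passes through at most $\ell$ scales,

$$(N',\tau)=(1,1),(2,1),(4,1),\dots,(N,1),(N,2),(N,4),\dots,(N,2^{\lfloor\log_2T\rfloor}).$$

A *slot* consists of $u=N'\tau$ consecutive time steps, in which $N'$ clients act $\tau$ times each. The target regret per step is $r=\bar R/\sqrt{nu}$, where $\bar R=\mathfrak R(C)+\sqrt n$.

**Experiments.** An *experiment* $e$ consists of a policy $\pi_e$, a type, and a possibly empty orthonormal family $\psi=(\psi_j)$ in $L_2(\rho)$, where $\rho=\rho_{\pi_e}$.

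| Type | Family $\psi$ | $\mathrm{cost}(e)$ |
|---|---|---|
| embedded | any | number of functions in $\psi$ |
| raw | $\mathbf 1_x/\sqrt{\rho(x)}$ for $x$ in a set $\mathcal X_e\subseteq\operatorname{supp}\rho$ | $\tau\rho(\mathcal X_e)$ |
| local (only if $\tau\ge2$) | $\mathbf 1_x/\sqrt{\rho(x)}$ for all $x\in\operatorname{supp}\rho$ | $0$ |

Put $m_e(f)=(\langle\psi_j,f\rangle_{\pi_e})_j$. In an *episode* of length $s$, one client follows $\pi_e$ for $s$ of its steps and forms $Z=s^{-1}\sum_t\psi(x_t)y_t$. This vector has mean $m_e(f_\star)$ and covariance at most $\mathbf I/s$.

An episode of length $\tau$ is reported as follows. For an embedded experiment, the client rounds the coordinates of $\sqrt\tau Z$ to integers, independently and without bias, and sends them in an Elias code. For a raw experiment, it sends the pairs $(x_t,y_t)$ with $x_t\in\mathcal X_e$. The server's copy of $Z$ is unbiased and has covariance at most $2\mathbf I/\tau$. Since $\mathbb EZ_j^2\le1$, a report has expected length $O(1+(b+\ell)\,\mathrm{cost}(e))$.

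**Tournaments.** Let $p$ be a distribution over experiments. $\mathrm{Tournament}(p,s,\delta)$ uses $\lceil32L\rceil$ groups of $96/\delta$ episodes of length $s$. Each episode has its own $e\sim p$, drawn with shared randomness. For $f,f'\in V$, write $\Delta_e=m_e(f)-m_e(f')$ and define

$$\mathsf d(f,f')=\mathbb E_p\min\{1,s\|\Delta_e\|^2\},\qquad Y(f,f')=\frac{s\,\big\langle\Delta_e,\ Z-\frac12(m_e(f)+m_e(f'))\big\rangle}{\max\{1,s\|\Delta_e\|^2\}} .$$

We say that $f$ *beats* $f'$ if $Y(f,f')$ has positive average in more than half of the groups. A discarded group counts for neither function. The winner $\hat f$ is a member of $V$ that beats every $f'\in V$ with $\mathsf d(\hat f,f')\ge\delta$, or an arbitrary member if there is none. The output is the *ball* $\{f\in V:\mathsf d(f,\hat f)<\delta\}$. A ball is *small* if it has at most $\frac23|V|$ members.

**Tests.** Given $p$ and $q\in(0,1]$, let $p_q$ draw $e\sim p$ with probability $q$. Otherwise it draws a policy from $p_0$, with the empty family. $\mathrm{Test}(p,q)$ has two parts.

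1. *Server part.* Run $\mathrm{Tournament}(p_q,\tau,1/(64N'))$, with the families of local experiments replaced by the empty family. Each slot supplies $N'$ episodes. At the end of the test, the server requests each group's reports bit by bit. It discards the group once they exceed $c_1(b+\ell)C$ bits, for a large constant $c_1$.
2. *Client part (only if $\tau\ge2$).* For each $s\in\{1,2,4,\dots,\tau\}$, every client repeats the following $16\ell^2\tau/s$ times. It draws $e\sim p_q$ with shared randomness, and runs $\mathrm{Tournament}(\text{point mass at }e,s,1/64)$ on its own steps.

Each client that finds a small ball sends one such ball to the server. The server then announces one small ball, or that there is none. A ball is specified by its tournament and its winner, which takes $O(L)$ bits.

**Algorithm 1 (Distributed Halving).** Start with $V=\mathcal F_0$, any $p_0$ and the first scale. Stop when the horizon is reached.

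1. Compute the design $p$ of Lemma 2 below for the current $V$ and scale.
2. For $q=2^{-\ell},\dots,\frac12,1$, run $\mathrm{Test}(p,q)$. As soon as a small ball is announced, replace $V$ by it and return to line 1.
3. Let $p_0$ be the law of $\pi_e$ under $p$, move to the next scale, and return to line 1.

### 4.2 Theoretical Analysis

Let $c_e$ be the coordinatewise median of $\{m_e(f):f\in V\}$, and put $I_e(f)=\|m_e(f)-c_e\|^2$. Let $\tilde I_e(f)=I_e(f)$, except that $\tilde I_e(f)=0$ when $e$ is local and $I_e(f)\le1/(4\tau)$. The first lemma gives a design whose regret and cost are large only when the truth is far from the medians.

**Lemma 2 (Design).** For every scale and nonempty $V$, there is a finitely supported distribution $p$ over experiments such that, for all $f\in\mathcal F_0$,

$$\mathbb E_p\Big[\frac{\mathrm{reg}_f(\pi_e)}{r}+\frac{N'\,\mathrm{cost}(e)}{C}\Big]\le2+4u\,\mathbb E_p\tilde I_e(f).$$

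The next two lemmas show that in this case $V$ shrinks.

**Lemma 3 (Tournament).** Suppose that $f_\star\in V$. Suppose also that each group is discarded on an event that depends only on that group and has probability at most $1/8$. Then, with probability at least $1-n^{-4}$, the ball contains $f_\star$, and it is small if $\mathbb E_p\min\{1,sI_e(f_\star)\}\ge16\delta$.

**Lemma 4 (Test).** Suppose that $f_\star\in V$. Let $p$ be the design, put $X=u\,\mathbb E_p\tilde I_e(f_\star)$, and suppose that $qX\le2$ and that $\mathrm{Test}(p,q)$ fits in the horizon. Then, with probability at least $1-2n^{-3}$, all its balls contain $f_\star$, and one of them is small if $qX\ge1$.

**Theorem 5 (Regret and Communication Cost).** For every $C\ge N$, Algorithm 1 has expected regret

$$O\big(L\ell^2(\mathfrak R(C)+\sqrt n)\big).$$

In every execution it synchronizes $O(L\ell)$ times and sends $O(L^2\ell(b+\ell)\,C)$ bits.

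**Theorem 6 (Lower Bound).** There is an absolute constant $c>0$ such that, for every $C\ge N$,

$$R^*(C)\ge c\,\mathfrak R(C)/\ell^4-\sqrt n .$$

This holds even if clients have direct links, every bit is seen by all parties, and each $\mathcal A_t$ becomes public at step $t$.

**Corollary 7 (Characterization).** There is $\kappa=O(L^2\ell(b+\ell))$ such that, for every $C\ge\kappa N$,

$$c\,\mathfrak R(C)/\ell^4-\sqrt n\ \le\ R^*(C)\ \le\ O\big(L\ell^2\sqrt\kappa\,\big)\,\big(\mathfrak R(C)+\sqrt n\big).$$

*Proof Sketch.* Complete proofs are in the appendices. In Algorithm 1, a test that finds no small ball certifies that the next test, at twice the rate $q$, is affordable in both regret and bits. The set $V$ can shrink only $O(L)$ times.

For the lower bound, we shrink a hard prior and run the protocol under a reference function. Each client's likelihood ratios, indexed by $f$, form a vector-valued martingale. The third term of (1) keeps its coordinates near $1$. The first two terms let us split it, online, into a part of small total variance and a part of variance $\tilde O(1/C)$ in every direction. A transcript of $C$ bits reveals little about either part. ∎

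**Remark.** Some factor in $L$ is unavoidable in Corollary 7. With two arms and $d$-dimensional linear rewards, Proposition 8 gives $\mathfrak R(n)=O(\sqrt n)$, while the centralized regret can be $\Omega(\sqrt{dn})$ (Chu et al., 2011).

## 5 Examples

Write $\mathrm{var}(\mu,\pi)=\mathbb E_\mu\|f-\bar f\|_\pi^2$. Each term of (1) equals $\mathrm{var}$ when its threshold is removed. Let $\mathfrak R_\infty$ be (2) with $\mathrm{var}$ in place of $J$. Since $\mathrm{var}-1/C\le J\le\mathrm{var}$, we have $\mathfrak R_\infty\le\mathfrak R(n)\le2\mathfrak R_\infty$. In the public model of Theorem 6, $n$ bits suffice to run any centralized algorithm. So $\mathfrak R_\infty$ describes the centralized regret, to the precision of Corollary 7.

**Kernels.** Let $\mathcal F$ lie in the unit ball of an RKHS whose kernel has at most $k\ge1$ eigenvalues above $1/n$ on each $L_2(\rho_\pi)$. Every $f$ is within squared distance $1/n$ of the span of the top $k$ eigenfunctions. Thus $\sum_{j>k}\lambda_j\le1/n$ for every prior. For $C\ge Nk$ this gives $J\ge\mathrm{var}-2/n$, and hence $\mathfrak R(C)\le3\mathfrak R_\infty$. Only the first term of (1) is used, in line with the success of Nyström embeddings.

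**One neuron.** Let $f(x)=a(\theta^\top x)$ with $\theta\in\mathbb R^d$, where $a$ is a leaky ReLU with slopes $s\in(0,1]$ and $1$. For $z=\theta^\top x$ we have $\mathrm{Cov}_\mu(a(z),z)\ge s\,\mathrm{Var}_\mu z$ and $\mathrm{Var}_\mu a(z)\le\mathrm{Var}_\mu z$. So projecting onto the centered coordinates of $\theta$ in $L_2(\mu)$ retains a fraction $s^2$ of the variance at every arm. Hence $\sum_{j\le d}\lambda_j\ge s^2\,\mathrm{var}$ and $\mathfrak R(Nd)\le2s^{-2}\mathfrak R_\infty$.

**Proposition 8.** Suppose that candidate sets have at most $K$ arms. Suppose also that each $f\in\mathcal F$ has an optimal policy $\pi_f$ such that $\mathcal F$ spans at most $M$ dimensions in $L_2(\rho_{\pi_f})$. Then

$$\mathfrak R(C)\le\sqrt{Kn}+n\sqrt{K/\max\{T,\,C,\,TC/M\}} .$$

*Proof.* Play $\pi=\pi_{f'}$ with $f'\sim\mu$, as in Russo and Van Roy (2016). Given $\mathcal A$, let $p_x$ be the probability of playing $x$. The Bayes regret on $\mathcal A$ is

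$$\sum_{x\in\mathcal A}\mathbb E_\mu\big[(f-\bar f)(x)\,\mathbf 1\{\pi_f(\mathcal A)=x\}\big]\le\sum_{x\in\mathcal A}\sqrt{p_xk_\mu(x,x)} .$$

By Cauchy–Schwarz and Jensen, the overall Bayes regret is at most $\sqrt{K\,\mathbb E\,\mathrm{var}}$. Put $\eta=1/\max\{T,C,TC/M\}$, so that $\mathrm{var}\le J+\eta$. The regret is then at most $(n\sqrt{K\eta}+\sqrt{Kn})(1/n+\mathbb EJ)$, and some realization of $\pi$ satisfies the same inequality. ∎

**Corollary 9.** Let $\mathcal A=\{o,x\}$ with $x$ uniform on $\{-1,1\}^d$, and let $f(o)=0$ for all $f$. Let $C\ge N$ and $T\ge2$.

(i) If $\mathcal F$ consists of the functions $\alpha\chi$, where $|\alpha|\le\frac12$ and $\chi$ ranges over $M$ distinct parities, then

$$\mathfrak R(C)=\Theta\Big(n\big/\sqrt{\min\{n,\ T+C+TC/M\}}\Big).$$

(ii) If $\chi$ ranges instead over the indicators of the $2^d$ points, then $\mathfrak R(C)=O(\sqrt n)$.

(iii) Let $d=\lceil\log_2T\rceil$. Let $\mathcal F$ consist of the networks $\sum_{j=0}^da_j(w_j^\top x+\beta_j)_+$ that are bounded by $\frac12$ and have $|a_j|,\|w_j\|_\infty\le1$ and $|\beta_j|\le d$. Then $\mathfrak R(C)=\Theta\big(n/\sqrt{\min\{n,T+C\}}\big)$.

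*Proof.* The upper bounds follow from Proposition 8. In (ii) we may take $M=1$, because an optimal policy needs at most one arm besides $o$.

For the lower bound in (i), let $m$ be the minimum in the formula and $\epsilon=1/(2\sqrt m)$. Take $\mu$ uniform on the functions $\pm\epsilon\chi$. Every policy has Bayes regret $\epsilon/2$, and $\lambda_1\le\epsilon^2/M$ by orthogonality. So $J=0$ if $m<n$, and $J\le\epsilon^2\le1/n$ if $m=n$. Thus $\mathfrak R(C)\ge n\epsilon/4$.

In (iii), a parity is a piecewise linear function of a sum of coordinates. The class therefore contains that of (i) with $M=2^d\ge T$. ∎

For $d=O(\ell)$, both $L$ and $b$ are polylogarithmic in all three cases. Suppose that $N$ and $T$ are polynomially related. Then near-centralized regret takes $\tilde O(N)$ bits for one leaky neuron of constant slope and for the class in (ii). It takes $\tilde\Omega(NT)$ bits for the networks in (iii), which have only $O(\log^2T)$ parameters.

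## 6 Conclusion

We have expressed the regret–communication trade-off of every star-shaped reward class through one thresholded information ratio. Up to the factors in Corollary 7, embedded statistics, raw observations and local models are all that clients need to send. Broadcast, peer-to-peer links and frequent synchronization give no further gain. It remains open whether a similar formula holds for an unknown distribution or for adversarial candidate sets, and what the best dependence on $L$ is.

## Appendix A. Technical Lemmas

**Lemma 10 (Pinelis, 1994, Theorem 3.4).** Let $(W_j)$ be a martingale in a Hilbert space with $W_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $s^2$. Then

$$\mathbb P\big(\max_j\|W_j\|\ge z\big)\le2\exp\big(-z^2/(2s^2+2az/3)\big).$$

**Lemma 11.** Let $X_1,\dots,X_T$ be adapted positive semidefinite matrices with $\operatorname{tr}X_j\le1$. Put $Y=\sum_j(X_j-2\,\mathbb E[X_j\mid\text{past}])$. Then $\mathbb E\operatorname{tr}(Y-\ell)_+\le1/N$.

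*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed self-adjoint $H$ (Tropp, 2011). Also $\log\mathbb Ee^X\preceq(e-1)\mathbb EX\preceq2\,\mathbb EX$ when $0\preceq X\preceq\mathbf I$. Iterating gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}\mathbf I$.

Following Minsker (2017), let $\varphi(x)=e^x-1-x\ge0$. Then $\mathbb E\operatorname{tr}\varphi(Y)\le-\mathbb E\operatorname{tr}Y\le T$. For $x\ge\ell\ge3$ we have $x-\ell\le e^{x-\ell-1}\le e^{-\ell}\varphi(x)$. Hence $\mathbb E\operatorname{tr}(Y-\ell)_+\le Te^{-\ell}\le1/N$. ∎

Let $\mathcal Q$ be the family of dyadic intervals $\{i2^k+1,\dots,(i+1)2^k\}$ contained in $[T]$. Each point lies in at most $\ell$ of them. Each prefix $[j]$ is the disjoint union of a subfamily $\mathcal Q(j)$ of size at most $\ell$. We use this Rademacher–Menshov decomposition twice, first in the next lemma.

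**Lemma 12 (Online splitting).** Fix $\theta>0$. Vectors $v_1,\dots,v_T$ in a Euclidean space can be split as $v_j=v_j'+v_j''$, with the split of $v_j$ depending only on $v_1,\dots,v_j$, so that:

(i) $\sum_j\|v_j'\|^2\le2\operatorname{tr}H$ for every $H\succeq0$ with $\sum_jv_j\otimes v_j\preceq\theta\mathbf I+H$;

(ii) $\sum_jv_j''\otimes v_j''\preceq2\ell^2\theta\,\mathbf I$.

*Proof.* Put $\Sigma_j=\sum_{k\le j}v_k\otimes v_k$ and $U_0=\{0\}$. Obtain $U_j$ from $U_{j-1}$ by adding, as long as one exists, a unit vector $w$ that is orthogonal to the current subspace and has $\langle w,\Sigma_jw\rangle>2\theta$. Let $P_j$ project onto $U_j$, and set $v_j'=P_jv_j$.

For (i), we have $\sum_j\|v_j'\|^2\le\operatorname{tr}(P_T\Sigma_T)$ and

$$2\theta\dim U_T\le\operatorname{tr}(P_T\Sigma_T)\le\theta\dim U_T+\operatorname{tr}H .$$

So $\theta\dim U_T\le\operatorname{tr}H$, and (i) follows.

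For (ii), put $P_{T+1}=\mathbf I$, and let $E_Q=\sum_{k\in Q}(P_{k+1}-P_k)$ for an interval $Q$. Let $\mathcal Q'$ be the mirror image of $\mathcal Q$ in $[T]$. Then $\mathbf I-P_j$ is a sum of at most $\ell$ projections $E_Q$ with $Q\in\mathcal Q'$ and $j\le\min Q$. For any $w$, the vector $E_Qw$ is orthogonal to $U_{\min Q}$. Therefore

$$\sum_j\langle w,v_j''\rangle^2\le\ell\sum_{Q\in\mathcal Q'}\ \sum_{j\le\min Q}\langle E_Qw,v_j\rangle^2\le2\ell\theta\sum_{Q\in\mathcal Q'}\|E_Qw\|^2\le2\ell^2\theta\|w\|^2 .\qquad∎$$

## Appendix B. Proofs of Lemmas 1–4

**Proof of Lemma 1.** For $\alpha\in(0,1]$, let $\alpha\mu$ be the law of $\alpha f$. It is a prior because $\mathcal F$ is star-shaped. Comparing thresholds in (1) gives

$$J_{T,C}(\alpha\mu,\pi)\le\alpha^2J_{\tau,C'}(\mu,\pi)\qquad\text{if }\ \tau\ge\alpha^2T,\quad C'\ge\alpha^2C,\quad \tau C'\ge\alpha^2TC .$$

By (2), some $\pi$ then satisfies $\alpha\,\mathbb E_\mu\mathrm{reg}_f(\pi)\le\mathfrak R(C)\big(1/n+\alpha^2J_{\tau,C'}(\mu,\pi)\big)$. For (i), take $\alpha^2=1/\kappa$, $\tau=T$ and $C'=C/\kappa$. For (ii), take $\alpha^2=u/n$ and $C'=C$. ∎

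**Proof of Lemma 2.** By the separating hyperplane theorem in $\mathbb R^{\mathcal F_0}$, it suffices to find, for each prior $\mu$ on $\mathcal F_0$, one experiment that satisfies the $\mu$-average of the inequality with $1$ in place of $2$. Take $\pi$ from Lemma 1(ii). Since $u/\tau=N'$, we need an experiment with policy $\pi$ such that

$$J_{\tau,C}(\mu,\pi)\le4\,\mathbb E_\mu\tilde I_e(f)-\mathrm{cost}(e)/(\tau C).\tag{3}$$

Note that $\mathbb E_\mu I_e(f)\ge\sum_j\mathrm{Var}_\mu\langle\psi_j,f\rangle_\pi$. We distinguish which term of $J_{\tau,C}$ is largest.

*First term.* Take the embedded experiment formed by the eigenfunctions with $\lambda_j>1/(\tau C)$. Their variances are the $\lambda_j$, so (3) holds.

*Second term.* Take the raw experiment with $\mathcal X_e=\{x\in\operatorname{supp}\rho_\pi:k_\mu(x,x)>1/C\}$. The variances are $\rho_\pi(x)k_\mu(x,x)$, so (3) holds.

*Third term.* This term vanishes when $\tau=1$, so we may assume $\tau\ge2$ and take the local experiment. Then $I_e(f)=\|f-g\|_\pi^2$, where $g$ is the pointwise median of $V$. The map $\phi(h)=(\|h\|_\pi^2-1/\tau)_+$ is convex and even, and

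$$f-\bar f=\tfrac12\cdot2(f-g)+\tfrac12\,\mathbb E_{f'\sim\mu}\,2(g-f').$$

Hence $\mathbb E_\mu\phi(f-\bar f)\le\mathbb E_\mu\phi(2(f-g))=4\,\mathbb E_\mu\big(I_e(f)-\frac1{4\tau}\big)_+\le4\,\mathbb E_\mu\tilde I_e(f)$. ∎

**Proof of Lemma 3.** Fix $f'\in V$ with $\mathsf d=\mathsf d(f_\star,f')\ge\delta$, and put $a_e=\min\{1,s\|\Delta_e\|^2\}$. Given $e$, the score $Y(f_\star,f')$ has mean $a_e/2$ and variance at most $2a_e$. So $\mathbb EY=\mathsf d/2$ and $\mathbb EY^2\le3\mathsf d$. By Chebyshev's inequality, a group's average is nonpositive with probability at most $1/8$. The groups therefore count for $f_\star$ independently, each with probability at least $3/4$.

By Hoeffding's inequality, $f_\star$ beats all such $f'$ except with probability $|\mathcal F_0|e^{-4L}\le n^{-4}$. Since $Y$ is antisymmetric, two functions cannot beat each other. Thus $\mathsf d(\hat f,f_\star)<\delta$, and the ball contains $f_\star$. Since $\sqrt{\mathsf d}$ is a pseudometric, every $f$ in the ball has $\mathsf d(f,f_\star)<4\delta$.

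Now suppose that $\iota=\mathbb E_p\min\{1,sI_e(f_\star)\}\ge16\delta$. Call $f$ *far at $(e,j)$* if

$$|m_{e,j}(f)-m_{e,j}(f_\star)|\ge|c_{e,j}-m_{e,j}(f_\star)|.\tag{4}$$

As $c_{e,j}$ is a median, at least half of $V$ is far at each $(e,j)$. Define

$$w(f)=\mathbb E_p\,\frac{s\sum_j(c_{e,j}-m_{e,j}(f_\star))^2\,\mathbf 1\{f\text{ is far at }(e,j)\}}{\max\{1,sI_e(f_\star)\}} .$$

Then $w(f)\le\min\{\iota,\mathsf d(f,f_\star)\}$, and the average of $w$ over $V$ is at least $\iota/2$. So at least a third of $V$ has $w(f)\ge\iota/4\ge4\delta$. These functions lie outside the ball. ∎

**Proof of Lemma 4.** Lemma 2 and $qX\le2$ give $N'\,\mathbb E_{p_q}\mathrm{cost}(e)\le10C$. A group in the server part has $O(N')$ episodes, so its reports have expected length $O((b+\ell)C)$. For large $c_1$, it is discarded with probability at most $1/8$. The test has at most $n$ tournaments, so the conclusion of Lemma 3 holds for all of them except with probability $n^{-3}$.

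Suppose that $qX\ge1$, that is, $\mathbb E_{p_q}\tilde I_e\ge1/u$. Here and below, $I_e$ and $\tilde I_e$ are evaluated at $f_\star$. Averaging the square of (4) over $V$ and using Bessel's inequality gives

$$I_e\le2 .\tag{5}$$

If $\tau=1$, there are no local experiments and $\mathbb E_{p_q}\min\{1,I_e\}\ge1/(2N')$. So the server's ball is small.

Let $\tau\ge2$, and call $e$ *heavy* if $I_e>1/(4\tau)$. Suppose first that the other experiments contribute at least half of $\mathbb E_{p_q}\tilde I_e$. Only non-local ones contribute, so $\mathbb E_{p_q}[\min\{1,\tau I_e\};\,e\text{ not local}]\ge1/(2N')$. The server's ball is again small.

Otherwise the heavy experiments contribute at least $1/(2u)$. For heavy $e$, let $s(e)\in\{1,2,4,\dots,\tau\}$ be the least value with $s(e)I_e>1/4$. By minimality and (5), $s(e)I_e\le2$. So for some $s$, the event that $e$ is heavy with $s(e)=s$ has $p_q$-probability at least $s/(4u\ell)$. The clients make $16\ell^2u/s$ draws at length $s$. One of them falls in this event except with probability $e^{-4\ell}\le n^{-4}$, and its ball is small by Lemma 3. ∎

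## Appendix C. Proof of Theorem 5 and Corollary 7

**Communication.** A ball contains its winner, so $V$ is never empty and shrinks $O(L)$ times. There are at most $\ell$ scales, and line 2 runs at most $\ell+1$ tests. Hence there are $B=O(L\ell)$ tests, with one synchronization each. A test uses $O(L(b+\ell)C)$ bits for reports and $O(NL)$ bits for balls. This proves the claims on communication.

**Regret.** Replacing $f_\star$ by its nearest point in $\mathcal F_0$ changes the law of the run by at most $1/n$ in total variation, and the expected regret by $O(1)$. So assume $f_\star\in\mathcal F_0$.

Consider a test such that all earlier tests satisfied the conclusion of Lemma 4. Then $f_\star\in V$. Also $qX\le2$. For $q=2^{-\ell}$ this follows from (5). For larger $q$, the previous test found no small ball, so $(q/2)X<1$. Lemma 4 therefore applies to this test too. Its conclusion ever fails with probability at most $2n^{-2}$, which contributes $O(1)$ to the regret.

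Before any failure, Lemma 2 gives $q\,\mathbb E_p\mathrm{reg}_{f_\star}\le10r$. A design that reaches line 3 has $X<1$, and so has regret at most $6r$. The target $r$ falls by a factor of at most $\sqrt2$ from one scale to the next, and $r\ge1$ at the first scale. Thus the baseline always has regret at most $9r$. Each step of a test has conditional expected regret at most $19r$.

A test lasts at most $m=O(L\ell^3)$ slots. At the last scale $u>n/2$, so the horizon ends no later than the first test of that scale. Every time step therefore belongs to a test. Let the $k$-th test last $t_k\le mu$ steps, a number determined when it starts. Its conditional expected regret is at most

$$19\bar R\,t_k/\sqrt{nu}\le19\bar R\sqrt{mt_k/n}.$$

Since $\sum_kt_k=n$, Cauchy–Schwarz bounds the total by $19\bar R\sqrt{mB}=O(L\ell^2\bar R)$. This proves Theorem 5.

For the upper bound in Corollary 7, run Algorithm 1 with parameter $C/\kappa$ and apply Lemma 1(i). The lower bound is Theorem 6. ∎

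## Appendix D. Proof of Theorem 6: Lower Bound

We may assume that $R_0:=\mathfrak R(C)/2\ge300\,\ell\sqrt n$, since otherwise the claim is trivial for small $c$. Put

$$\varepsilon=c_0\ell^{-3},\qquad\Gamma=\varepsilon R_0,$$

where $c_0$ is a small absolute constant. We construct one prior under which every deterministic protocol has Bayes regret at least $\Gamma/(8\ell)$. This covers randomized protocols by conditioning on their randomness.

### D.1 A localized prior

**Lemma 13.** There are a function $g$ with $\|g\|_\infty\le\varepsilon/2$ and a prior $\nu$ with the following properties. Write $h_f=f-g$, let $h(x)=(h_f(x))_f\in L_2(\nu)$, and let $K_\pi=\mathbb E_{x\sim\rho_\pi}h(x)\otimes h(x)$.

(i) Every $f\in\operatorname{supp}\nu$ has $\|h_f\|_\infty\le\varepsilon$ and $\mathrm{opt}(f)\ge\mathrm{opt}(g)+\Gamma/(2n\ell)$.

(ii) For every $\pi$, each of

$$\operatorname{tr}\big(K_\pi-\tfrac{\varepsilon^2}{TC}\big)_+,\qquad\mathbb E_{\rho_\pi}\big(\|h(x)\|^2-\tfrac{\varepsilon^2}C\big)_+,\qquad\mathbb E_\nu\big(\|h_f\|_\pi^2-\tfrac{\varepsilon^2}T\big)_+\tag{6}$$

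is at most $\varepsilon^2\big(1/n+\mathrm{reg}_g(\pi)/\Gamma\big)$.

*Proof.* Choose $\mu$ whose ratio in (2) is at least $R_0$ for every policy. Put $\Delta(f)=\mathrm{opt}(f)-\mathrm{opt}(\bar f)\le1$ and $\bar\Delta=\mathbb E_\mu\Delta$. For every $\pi$,

$$\bar\Delta+\mathrm{reg}_{\bar f}(\pi)=\mathbb E_\mu\mathrm{reg}_f(\pi)\ge R_0\big(1/n+J_{T,C}(\mu,\pi)\big).$$

Taking $\pi$ optimal for $\bar f$ gives $\bar\Delta\ge R_0/n\ge1/n$. Moreover $\bar\Delta/2\le\int_{\bar\Delta/2}^1\mu(\Delta\ge s)\,ds$ and $\ln(2/\bar\Delta)<\ell$. So there is $s>0$ such that $q=\mu(\Delta\ge s)$ satisfies $sq\ge\bar\Delta/(2\ell)$.

Set $\alpha=\varepsilon qR_0/(n\bar\Delta)\le\varepsilon q$ and $g=\alpha\bar f$. Let $\nu$ be the law of $\alpha f$ given $\Delta(f)\ge s$. Then (i) holds, because $\alpha s\ge\Gamma/(2n\ell)$.

The nonzero eigenvalues of $K_\pi$ are those of the kernel $\mathbb E_\nu h_f(x)h_f(x')$ on $L_2(\rho_\pi)$. This kernel is at most $(\alpha^2/q)k_\mu$ in the semidefinite order, since conditioning multiplies probabilities by at most $1/q$. As $\alpha^2\le\alpha^2/q\le\varepsilon^2$, each quantity in (6) is at most

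$$\frac{\alpha^2}qJ_{T,C}(\mu,\pi)\le\frac{\alpha^2\bar\Delta}{qR_0}+\frac{\alpha\,\mathrm{reg}_g(\pi)}{qR_0}\le\frac{\varepsilon^2}n+\frac{\varepsilon^2\,\mathrm{reg}_g(\pi)}\Gamma .\qquad∎$$

### D.2 Stopping the protocol

Fix a deterministic protocol in the public model. Let $\mathbb P_f$ and $\mathbb P_0$ be its laws under the reward functions $f$ and $g$. Let $\pi_t$ be the policy that the active client applies to $\mathcal A_t$. It is determined by the earlier candidate sets, the earlier messages and that client's own earlier rewards.

We add a counter, which the protocol ignores. Right after each of its steps, a client takes an extra turn. It computes

$$\min\Big\{N,\ \Big\lfloor\frac N\Gamma\sum\mathrm{reg}_g(\pi_t)\Big\rfloor\Big\},$$

where the sum is over its own steps so far, and announces this value if it has changed. We halt as soon as the clients' current values sum to at least $N$. Let $\sigma$ be the halting step, or $n$ if there is none.

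Let $\Pi$ be the transcript of all turns up to the halt, including silent ones. It has at most $C+N\le2C$ non-silent turns, and is determined by their time steps, links and contents. So $\Pi$ takes at most $e^{O(C\ell)}$ values.

Before step $\sigma$, the total of $\mathrm{reg}_g(\pi_t)$ is less than $2\Gamma$, and one step adds at most $\varepsilon\le\Gamma$. So $\sum_{t\le\sigma}\mathrm{reg}_g(\pi_t)\le3\Gamma$. By Lemma 13(ii), on every path,

$$\text{each quantity in (6), summed over }\pi_1,\dots,\pi_\sigma,\text{ is at most }4\varepsilon^2.\tag{7}$$

If $\sigma<n$, then $\sum_{t\le\sigma}\mathrm{reg}_g(\pi_t)\ge\Gamma$. Also $\mathrm{reg}_f(\pi)=\mathrm{opt}(f)-\mathrm{opt}(g)+\mathrm{reg}_g(\pi)-\langle h_f,1\rangle_\pi$. Whether or not $\sigma<n$, Lemma 13(i) therefore gives, for $f\in\operatorname{supp}\nu$,

$$\sum_{t\le\sigma}\mathrm{reg}_f(\pi_t)\ge\frac\Gamma{2\ell}-S_f,\qquad S_f:=\sum_{t\le\sigma}|\langle h_f,1\rangle_{\pi_t}| .\tag{8}$$

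Finally, $\mathbb E_\nu\langle h_f,1\rangle_\pi^2\le\|K_\pi\|$. By (7) and $C\ge N$, we have $\sum_{t\le\sigma}\|K_{\pi_t}\|\le5\varepsilon^2$. Hence, on every path,

$$\mathbb E_\nu S_f\le\varepsilon\sqrt{5n}.\tag{9}$$

### D.3 Truncated likelihood ratios

Fix a client $i$ and index its steps by the round $j\in[T]$. Let $h_{f,j}=h_f(x_j)$ if this step is at most $\sigma$, and $h_{f,j}=0$ otherwise. Put $\zeta_j=y_j/(1+y_jg(x_j))$. Then $|\zeta_j|\le2$, and under $\mathbb P_0$ it has mean zero given all candidate sets and all earlier rewards. Up to step $\sigma$, the likelihood ratio of $y_j$ is $1+h_{f,j}\zeta_j$.

For $f\in\operatorname{supp}\nu$, define $\Lambda_{f,0}=1$ and

$$\Lambda_{f,j}=\Lambda_{f,j-1}+a_{f,j}h_{f,j}\zeta_j,\qquad W_{f,j}=\sum_{k\le j}(\Lambda_{f,k}-\Lambda_{f,k-1})\,\big(\mathbf 1\{k\in Q\}\big)_{Q\in\mathcal Q}.$$

The pair $(f,i)$ *freezes* at the first round $j^*$ with $\|W_{f,j^*}\|^2>1/(16\ell)$, and $j^*=T+1$ if there is none. We set $a_{f,j}=\Lambda_{f,j-1}$ for $j\le j^*$, and $a_{f,j}=0$ afterwards. Write $\Lambda_f^i$ for the final value $\Lambda_{f,T}$.

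For $j<j^*$, decomposing $[j]$ into dyadic intervals gives $|\Lambda_{f,j}-1|\le\sqrt\ell\,\|W_{f,j}\|\le\frac14$. So $0\le a_{f,j}\le\frac54$. The increments of $\Lambda_{f,\cdot}$ are at most $2.5\varepsilon$ in size, and $\Lambda_f^i\in[\frac12,2]$.

Put $c_{f,Q}=a_{f,\max Q+1}-a_{f,\min Q}$. If $Q$ ends before $j^*$, this is a coordinate of $W_{f,j^*-1}$. If $Q$ contains $j^*$, it is at most $\frac54$ in size. Otherwise it is zero. Therefore

$$a_{f,j}=1+\sum_{Q\in\mathcal Q(j-1)}c_{f,Q},\qquad1+\sum_{Q\in\mathcal Q}c_{f,Q}^2\le2\ell .\tag{10}$$

**Lemma 14.** $\ \mathbb E_\nu\sum_i\mathbb P_0\big((f,i)\text{ freezes}\big)\le8\varepsilon+2Ne^{-\ell/(208c_0)}$.

*Proof.* Let $\mathcal E_{f,i}$ be the sum of $\|h_f\|_{\pi_t}^2$ over the steps $t\le\sigma$ of client $i$. By (7), $\mathbb E_\nu\sum_i(\mathcal E_{f,i}-\varepsilon^2)_+\le4\varepsilon^2$. Hence $\mathbb E_\nu\sum_i\mathbb P_0(\mathcal E_{f,i}>\varepsilon)\le8\varepsilon$.

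The summands of $\mathcal E_{f,i}$ are predictable. Stop the martingale $W_{f,\cdot}$ just before their sum would exceed $\varepsilon$. The stopped martingale has increments of norm at most $2.5\varepsilon\sqrt\ell$, and its conditional second moments sum to at most $6.25\ell\varepsilon$. By Lemma 10 with $z^2=1/(16\ell)$, the probability of freezing while $\mathcal E_{f,i}\le\varepsilon$ is at most $2\exp(-1/(208\ell^2\varepsilon))$. ∎

### D.4 What the transcript reveals

Let $\omega=(\mathcal A_1,\dots,\mathcal A_n)$, and define

$$\eta_f^i=\mathbb E_0[\Lambda_f^i\mid\omega,\Pi],\qquad\beta_f=\sum_i\mathbb E_0(\eta_f^i-1)^2 .$$

**Lemma 15.** $\ \mathbb E_\nu\beta_f=O(\varepsilon^2\ell^6)=O(c_0^2)$.

*Proof.* For client $i$, consider the vectors $h_j=(h_{f,j})_f$ and $v_j=(a_{f,j}h_{f,j})_f$ in $L_2(\nu)$. They satisfy $(\Lambda_f^i-1)_f=\sum_jv_j\zeta_j$.

*Step 1: the operator $G_i=\sum_jh_j\otimes h_j$.* Put $\theta=2\varepsilon^2/C$. A term with $\|h_j\|^2>\theta$ has trace at most $2(\|h_j\|^2-\varepsilon^2/C)$. By (7), such terms have expected total trace at most $8\varepsilon^2$ over all clients.

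For the other terms, apply Lemma 11 to $X_j=\theta^{-1}\mathbf 1\{\|h_j\|^2\le\theta\}\,h_j\otimes h_j$. With $t$ ranging over the client's steps up to $\sigma$,

$$\theta\sum_jX_j\preceq\theta Y+2\sum_tK_{\pi_t}\preceq(\ell+1)\theta\,\mathbf I+\theta(Y-\ell)_++2\sum_t\big(K_{\pi_t}-\tfrac{\varepsilon^2}{TC}\big)_+ .$$

Using (7) again, we obtain

$$G_i\preceq(\ell+1)\theta\,\mathbf I+H_i,\qquad H_i\succeq0,\qquad\sum_i\mathbb E_0\operatorname{tr}H_i\le18\varepsilon^2 .$$

*Step 2: from $h_j$ to $v_j$.* Let $D_Q$ be multiplication by $f\mapsto c_{f,Q}$ on $L_2(\nu)$. By (10), we have $v_j=h_j+\sum_{Q\in\mathcal Q(j-1)}D_Qh_j$ and $\mathbf I+\sum_QD_Q^2\preceq2\ell\,\mathbf I$. Cauchy–Schwarz gives, on every path,

$$\sum_jv_j\otimes v_j\preceq(\ell+1)\Big(G_i+\sum_{Q\in\mathcal Q}D_QG_iD_Q\Big)\preceq\theta_1\mathbf I+H_i' .$$

Here $\theta_1=2\ell(\ell+1)^2\theta$, and $H_i'\succeq0$ has $\operatorname{tr}H_i'\le2\ell(\ell+1)\operatorname{tr}H_i$.

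*Step 3: splitting.* Apply Lemma 12 with $\theta_1$. The split of $v_j$ is determined before $y_j$ is drawn. So $M_i'=\sum_jv_j'\zeta_j$ and $M_i''=\sum_jv_j''\zeta_j$ are sums of martingale differences, also given $\omega$. The first part is small:

$$\sum_i\mathbb E_0\|M_i'\|^2\le8\sum_i\mathbb E_0\operatorname{tr}H_i'=O(\varepsilon^2\ell^2).$$

For the second part, let $M''=(M_1'',\dots,M_N'')\in L_2(\nu)^N$ and $\theta_2=2\ell^2\theta_1=O(\varepsilon^2\ell^5/C)$. Apply Hoeffding's lemma at each of the $n$ time steps, and use Lemma 12(ii) for each client. For every fixed $w\in L_2(\nu)^N$ this gives

$$\mathbb E_0\big[e^{\langle w,M''\rangle}\mid\omega\big]\le e^{2\theta_2\|w\|^2}.$$

Fix $\omega$. Let a transcript $z$ have conditional probability $p_z>0$, and put $m_z=\mathbb E_0[M''\mid\omega,\Pi=z]$. By Jensen's inequality, $p_ze^{\langle w,m_z\rangle}\le e^{2\theta_2\|w\|^2}$. Taking $w=m_z/(4\theta_2)$ gives $\|m_z\|^2\le8\theta_2\ln(1/p_z)$. The transcript has entropy $O(C\ell)$, so

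$$\mathbb E_0\big\|\mathbb E_0[M''\mid\omega,\Pi]\big\|^2=O(\theta_2C\ell)=O(\varepsilon^2\ell^6).$$

Finally, $\mathbb E_\nu\beta_f\le2\sum_i\mathbb E_0\|M_i'\|^2+2\,\mathbb E_0\|\mathbb E_0[M''\mid\omega,\Pi]\|^2$. ∎

### D.5 Change of measure

Let $\tilde{\mathbb P}_f$ have density $\prod_i\Lambda_f^i$ with respect to $\mathbb P_0$. It is the law of a run in which a client's rewards have mean $f$ until it freezes or the protocol halts, and mean $g$ afterwards. Put $\Xi_f=\prod_i\eta_f^i$.

**Lemma 16.**

(i) $\tilde{\mathbb P}_f(\Xi_f>2)\le4\sqrt{\beta_f}+16\beta_f$.

(ii) Let $\Phi\ge0$ be a function of $\omega$, $\Pi$ and one client's rewards up to $\sigma$. Then $\tilde{\mathbb E}_f[\Phi\,\mathbf 1\{\Xi_f\le2\}]\le8\,\mathbb E_0\Phi$.

*Proof.* Fix $\omega$ and a prefix $z$ of the transcript. Let $y^i$ be the rewards that client $i$ has seen by the end of $z$. The $\mathbb P_0$-probability of $(z,y^1,\dots,y^N)$ factors as $\prod_iw_i(y^i,z)$. Here $w_i$ is the product of the client's reward probabilities, times the indicator that its turns in $z$ agree with $y^i$. The server's turns are determined by $\omega$ and the earlier turns. So the $y^i$ are independent given $\omega$ and $z$.

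Let $\eta_k^i$ be the conditional expectation of $\Lambda_f^i$ given $\omega$ and the first $k$ turns. By the martingale property, it is the $w_i$-weighted average of the client's current ratio. It does not change when the client receives a reward, because the new factor averages to $1$. Nor does it change at another party's turn. Thus only the speaker's $\eta^i_k$ changes at turn $k$. By conditional independence, $\Xi_f$ is the density of $\tilde{\mathbb P}_f$ on $(\omega,\Pi)$.

It follows that $\Xi_f=\prod_k(1+\xi_k)$, where $\xi_k=(\eta_k^i-\eta_{k-1}^i)/\eta_{k-1}^i$ if client $i$ speaks, and $\xi_k=0$ if the server does. The $\xi_k$ are martingale differences. Since $\eta_k^i\in[\frac12,2]$, we have $\xi_k\ge-\frac34$ and $\sum_k\mathbb E_0\xi_k^2\le4\beta_f$. For $\xi\ge-\frac34$ we have $\ln(1+\xi)\ge\xi-2\xi^2$. Hence

$$\mathbb E_0(\Xi_f-1)_+=\mathbb E_0(1-\Xi_f)_+\le\mathbb E_0(-\ln\Xi_f)_+\le2\sqrt{\beta_f}+8\beta_f .$$

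Part (i) follows, because $\Xi_f\mathbf 1\{\Xi_f>2\}\le2(\Xi_f-1)_+$.

For (ii), let $i$ be the client in question. Conditional independence gives

$$\tilde{\mathbb E}_f[\Phi\,\mathbf 1\{\Xi_f\le2\}]=\mathbb E_0\Big[\Phi\,\frac{\Lambda_f^i}{\eta_f^i}\,\Xi_f\,\mathbf 1\{\Xi_f\le2\}\Big]\le8\,\mathbb E_0\Phi .\qquad∎$$

### D.6 Completing the proof

Let $\mathcal G_f$ be the event that no pair $(f,i)$ freezes and $S_f\le\Gamma/(4\ell)$. Lemma 16(ii) applies to the indicator that $(f,i)$ freezes, and to each client's share of $S_f$. Combining it with Lemmas 14, 15 and 16(i), Eq. (9) and Markov's inequality gives

$$\mathbb E_\nu\tilde{\mathbb P}_f(\mathcal G_f^c)\le O(c_0)+64\varepsilon+16Ne^{-\ell/(208c_0)}+\frac{32\,\ell\sqrt{5n}}{R_0}.$$

The last term is less than $\frac14$. The others sum to at most $\frac14$ when $c_0$ is small enough.

The event $\mathcal G_f$ is determined by the run up to $\sigma$. On it, $\prod_i\Lambda_f^i$ is the true likelihood ratio of that run. So $\mathbb P_f(\mathcal G_f)=\tilde{\mathbb P}_f(\mathcal G_f)$, and $\mathbb E_\nu\mathbb P_f(\mathcal G_f)\ge\frac12$. Each $\mathrm{reg}_f(\pi_t)$ is nonnegative, so (8) shows that the Bayes regret of the original protocol is

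$$\mathbb E_\nu\mathbb E_f\sum_{t=1}^n\mathrm{reg}_f(\pi_t)\ \ge\ \frac12\cdot\frac\Gamma{4\ell}\ =\ \frac{c_0\,\mathfrak R(C)}{16\,\ell^4}.\qquad∎$$
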